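\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,pifont,empheq}
\usepackage[colorlinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\beps}{\bm{\epsilon}}

\begin{document}

\title{VASSO Revisited: A Short Proof of Variance Suppression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Variance suppression (VASSO) builds the adversary of sharpness-aware minimization (SAM) from a moving average of stochastic gradients. Its main guarantee, due to Li, Zhang, and Giannakis, lowers the mean-square error from $\sigma^2$ to $\theta\sigma^2+\cO(1/\sqrt{T})$, where $\theta$ is the averaging weight and $T$ the number of iterations. The existing proof goes through three lemmas and a convergence theorem for SAM. This note shows that \textit{convergence is not needed}. One deterministic inequality limits how fast the gradient can \textit{grow} along any sample path, and convexity of the squared norm does the rest. The resulting bound is explicit, allows any perturbation radius, accounts for initialization, and covers the efficient variant eVASSO with the same proof. A short refinement improves the remainder to $\cO(1/T)$ without assuming bounded gradients.
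\end{abstract}
}

\maketitle

\section{Introduction}

Neural networks often generalize better when training ends in a flat region of the loss. Sharpness-aware minimization (SAM) looks for such regions by evaluating each gradient at an adversarially perturbed model \cite{foret2021}. The perturbation, or \textit{adversary}, is computed on one minibatch and inherits its noise. Li and Giannakis \cite{li2023}, and then Li, Zhang, and Giannakis \cite{vasso}, compute it from an exponential moving average (EMA) of minibatch gradients. Their method is called VASSO.

The subject of this note is the central result on VASSO, the variance suppression theorem \cite[Theorem 2]{vasso}. It bounds the mean-square error (MSE) of the EMA at each iteration, and the stability of the adversary follows from it. An EMA is accurate when its target moves slowly, so the difficulty is to control the gradient at a \textit{single} iterate without assuming that gradients are bounded. The only proof known to us, which is shared by \cite{li2023} and \cite{vasso}, obtains this control from the convergence rate of SAM.

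Our observation is that much less is required. The squared step size is of order $1/T$, so the theorem tolerates a squared gradient as large as $\sqrt{T}$. Such a loose bound survives even if the error at every step points in the worst direction. Noise and adversary can therefore be merged into one error vector, of which only the length matters. The contributions are the following.

\begin{enumerate}
\item[\ding{118}] Variance suppression is derived from one deterministic lemma and one convex combination. The complete proof occupies Appendices \ref{apdx.lemma} and \ref{apdx.main}, and uses no result of \cite{li2023,vasso}.

\item[\ding{118}] The proof permits larger step sizes, any radius, and any adversary within that radius. The stability theorem and the eVASSO theorem \cite[Theorems 3 and 4]{vasso} become immediate corollaries.

\item[\ding{118}] A separate refinement gives the $\cO(1/T)$ remainder that \cite{vasso} obtains under an extra bounded gradient assumption. Here that assumption is removed.
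\end{enumerate}

\textbf{Notation}. Vectors are set in bold, with Euclidean norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The symbol $\E_t$ is expectation conditioned on everything generated before the minibatch of iteration $t$ is drawn.

\section{The algorithm, the target, and the detour}

This section fixes the setting (the algorithm), recalls the statement to be proved (the target), and describes how it was reached before (the detour).

\subsection{The algorithm}

Let $f$ be a differentiable loss, and let $\bg_t(\cdot)$ be the stochastic gradient on the fresh minibatch of iteration $t\in\{0,\dots,T-1\}$. From a fixed $\bx_0$, with step size $\eta>0$ and radius $\rho\ge 0$, the model evolves as
\begin{align}\label{eq.x}
\bx_{t+1}=\bx_t-\eta\,\bg_t(\bx_t+\beps_t),\qquad \|\beps_t\|\le\rho .
\end{align}
The adversary $\beps_t$ may depend on the past and on the current minibatch. Given $\theta\in(0,1)$ and a square-integrable $\bd_0$ formed during iteration $0$, the EMA is
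\begin{empheq}[box=\fbox]{align}\label{eq.d}
\bd_t=(1-\theta)\bd_{t-1}+\theta\,\bg_t(\bx_t),\qquad t\ge 1 .
\end{empheq}
SAM takes $\beps_t=\rho\,\bg_t(\bx_t)/\|\bg_t(\bx_t)\|$, whereas VASSO takes $\beps_t=\rho\,\bd_t/\|\bd_t\|$ (with $\mathbf{0}/0:=\mathbf{0}$). The hypotheses are those of \cite{vasso}.

\begin{assumption}[lower bound]\label{as.1}
There is a finite $f^*$ with $f\ge f^*$ everywhere. We write $\Delta:=f(\bx_0)-f^*$.
\end{assumption}
\begin{assumption}[smoothness]\label{as.2}
Every realization of $\bg_t(\cdot)$ is Lipschitz with constant $L>0$.
\end{assumption}
\begin{assumption}[noise]\label{as.3}
At any $\bx$ determined before minibatch $t$ is drawn, $\E_t[\bg_t(\bx)]=\nabla f(\bx)$ and $\E_t[\|\bg_t(\bx)-\nabla f(\bx)\|^2]\le\sigma^2$.
\end{assumption}

Being a mean of $L$-Lipschitz maps, $\nabla f$ is $L$-Lipschitz. Integrating it along a segment gives the textbook bound
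\begin{align}\label{eq.smooth}
f(\by)\le f(\bx)+\langle\nabla f(\bx),\by-\bx\rangle+\frac{L}{2}\|\by-\bx\|^2 .
\end{align}

\subsection{The target}

Denote the MSE by $A_t:=\E[\|\bd_t-\nabla f(\bx_t)\|^2]$. For the schedule
\begin{align}\label{eq.schedule}
\eta=\eta_0/\sqrt{T},\qquad \rho=\rho_0/\sqrt{T}
\end{align}
with $\eta\le\frac{2}{3L}$, the variance suppression theorem asserts that
\begin{align}\label{eq.target}
A_t\le\theta\sigma^2+\cO\bigg(\frac{(1-\theta)^2\sigma^2}{\theta^2\sqrt{T}}\bigg).
\end{align}
As in the proofs of \cite{vasso}, the $\cO$ treats $L,\Delta,\eta_0,\rho_0$, and $\sigma>0$ as fixed, and is uniform in $t$ and $\theta$. The start of the EMA is not specified in \cite{vasso}, and the last step of the proof there drops the initial error. We keep this term, since \eqref{eq.target} can otherwise fail in the first iterations; see Section \ref{sec.more}.

The MSE matters because it governs how well sharpness is estimated. For a slope $\bv$, let
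\begin{align}\label{eq.quality}
\mathcal{L}_t(\bv):=\max_{\|\beps\|\le\rho}f(\bx_t)+\langle\bv,\beps\rangle=f(\bx_t)+\rho\|\bv\| .
\end{align}

\begin{definition}[$\delta$-stability \cite{vasso}]
Call the linearization with slope $\bv$ $\delta$-stable when $\E[|\mathcal{L}_t(\bv)-\mathcal{L}_t(\nabla f(\bx_t))|]\le\delta$.
\end{definition}

\subsection{The detour: convergence of SAM}

The proof of \eqref{eq.target} in \cite{vasso} runs as follows, in the numbering of that paper. Lemma 1 separates noise from adversary, in order to estimate the expected inner product of the update error with the gradient. Lemma 2 bounds the second moment of the update. The two are combined into the convergence rate of Theorem 1. A single term $\E[\|\nabla f(\bx_t)\|^2]$ is then bounded by the sum of all $T$ such terms. This bound enters an MSE recursion, which is tuned through Young's inequality and solved by Lemma 3. For eVASSO, Lemma 4 is added and the recursion is derived again.

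All that the convergence analysis contributes to this chain is
\begin{align}\label{eq.loose}
\E[\|\nabla f(\bx_t)\|^2]=\cO(\sigma^2\sqrt{T}).
\end{align}
The factor gained by cancelling the noise is lost when one term is replaced by the whole sum. Both steps can be omitted.

\section{Variance suppression without convergence}

This section gives the idea, the main theorem, and its consequence for stability. Remarks on initialization and a faster rate follow.

\subsection{Main idea and stability analysis}

View \eqref{eq.x} as gradient descent with an error, namely
\begin{align}\label{eq.w}
\bx_{t+1}=\bx_t-\eta\big(\nabla f(\bx_t)+\bw_t\big),\qquad \bw_t:=\bg_t(\bx_t+\beps_t)-\nabla f(\bx_t).
\end{align}
Assumption \ref{as.2} gives $\|\bw_t\|\le\|\bg_t(\bx_t)-\nabla f(\bx_t)\|+L\rho$. By Assumption \ref{as.3} and Minkowski's inequality,
\begin{align}\label{eq.s}
\E[\|\bw_t\|^2]\le s^2,\qquad s:=\sigma+L\rho .
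\end{align}
Whatever the direction of $\bw_t$, a step with $\eta\le 1/L$ raises the loss by at most $\frac{\eta}{2}\|\bw_t\|^2$. Over $T$ steps, the expected rise is thus $\cO(\sigma^2\sqrt{T})$. A smooth loss cannot be steep without lying far above $f^*$, and \eqref{eq.loose} follows. Lemma \ref{lem.growth} in the appendix makes this precise, and leads to the next result.

\begin{theorem}[Variance suppression]\label{thm.main}
Let Assumptions \ref{as.1} -- \ref{as.3} hold, and run \eqref{eq.x} -- \eqref{eq.d} with $\eta\le 1/L$. Define
\begin{align*}
D:=2L^2\eta^2\big[2L\Delta+(1+L\eta T)s^2\big],\qquad
M:=\theta\sigma^2+\frac{(1-\theta)^2}{\theta^2}D .
\end{align*}
Then, for all $0\le t<T$,
\begin{align}\label{eq.main}
A_t\le M+(1-\theta)^t(A_0-M)\le\max\{A_0,M\}.
\end{align}
Under schedule \eqref{eq.schedule}, $D=2L^3\eta_0^3\sigma^2/\sqrt{T}+\cO(1/T)$. Hence \eqref{eq.target} holds at all iterations if and only if it holds at $t=0$.
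\end{theorem}

\begin{corollary}[Stable adversaries]\label{coro.stab}
The linearization of SAM is $\rho\sigma$-stable, and that of VASSO is $\rho\sqrt{A_t}$-stable. In particular, \eqref{eq.target} makes VASSO $\rho\big[\sqrt{\theta}\sigma+\cO(\frac{\sigma}{\theta T^{1/4}})\big]$-stable.
\end{corollary}

Theorem \ref{thm.main} and Corollary \ref{coro.stab} recover \cite[Theorems 2 and 3]{vasso}.

\subsection{Additional perspectives}\label{sec.more}

\textbf{Initialization.} The condition at $t=0$ cannot be removed. The start $\bd_0=\bg_0(\bx_0)$ has $A_0=\sigma^2$ whenever the variance bound is attained, which contradicts \eqref{eq.target} for large $T$. Running \eqref{eq.d} from $\bd_{-1}=\mathbf{0}$ gives $A_0\ge(1-\theta)^2\|\nabla f(\bx_0)\|^2$, which can also exceed $\theta\sigma^2$. In contrast, $A_0\le\theta\sigma^2$ if $\bd_{-1}=\nabla f(\bx_0)$, or if $\bd_0$ averages $\lceil 1/\theta\rceil$ independent minibatch gradients at $\bx_0$. For an arbitrary start, \eqref{eq.main} yields \eqref{eq.target} as soon as $(1-\theta)^tA_0\le M-\theta\sigma^2$. With $\theta$ and $A_0$ fixed, this takes $\cO(\log T)$ iterations.

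\textbf{Constant radius.} The radius enters Theorem \ref{thm.main} only through $s$. With $\eta=\eta_0/\sqrt{T}$, one has $D=\cO(1/\sqrt{T})$ even for a fixed $\rho$, as used in practice. The proof in \cite{vasso} does not cover this case, because its convergence bound contains the term $L\rho^2/(2\eta)$.

\textbf{A faster rate.} Cancelling the noise in the descent step is unnecessary for \eqref{eq.target}, but doing so gains another factor of $\sqrt{T}$.

\begin{theorem}[Refined remainder]\label{thm.fast}
In the setting of Theorem \ref{thm.main}, let $\kappa:=L^2\rho^2+L\eta s^2$. Then \eqref{eq.main} remains true when $D$ is replaced by $D':=2L^2\eta^2[2L\Delta+s^2+L\eta T\kappa]$, and
\begin{align}\label{eq.conv}
\frac{1}{T}\sum_{t=0}^{T-1}\E[\|\nabla f(\bx_t)\|^2]\le\frac{2\Delta}{\eta T}+\kappa .
\end{align}
Under schedule \eqref{eq.schedule}, $\kappa=\cO(1/\sqrt{T})$ and $D'=\cO(1/T)$.
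\end{theorem}

Since $\|\nabla f(\bx_t+\beps_t)\|^2\le 2\|\nabla f(\bx_t)\|^2+2L^2\rho^2$, the by-product \eqref{eq.conv} also recovers both rates of \cite[Theorem 1]{vasso}.

\textbf{The noiseless case.} The explicit bounds above also hold for $\sigma=0$, and then the order $1/T$ is attained. Indeed, VASSO with exact gradients of $f(x)=x^2/2$ and $x_0=d_0=1$ has $x_1=1-\eta(1+\rho)$. Hence $A_1=(1-\theta)^2\eta^2(1+\rho)^2\ge(1-\theta)^2\eta_0^2/T$.

\section{The same proof covers eVASSO}

To save computation, eVASSO \cite{vasso} draws independent Bernoulli variables $R_t$ with mean $p\in(0,1]$, independently of the minibatches and of $\bd_0$. It updates the EMA at every iteration, uses the adversary of VASSO when $R_t=1$, and sets $\beps_t=\mathbf{0}$ otherwise. This is an instance of \eqref{eq.x} -- \eqref{eq.d}, so \cite[Theorem 4]{vasso} needs no separate analysis.

\begin{corollary}[eVASSO]\label{coro.evasso}
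For every $p\in(0,1]$, eVASSO satisfies Theorems \ref{thm.main} and \ref{thm.fast}. Conditioned on $R_t=1$, its linearization has the stability stated for VASSO in Corollary \ref{coro.stab}.
\end{corollary}

\section{Other related works}

Each inequality used here is known. What this note adds is the observation that a worst-case growth bound can replace the convergence analysis.

\textbf{Tracking a gradient by averaging.} Recursion \eqref{eq.rec} below is the one in \cite{li2023,vasso}, with their tuned Young inequality written as convexity. An earlier version is due to Mokhtari, Hassani, and Karbasi \cite[Lemma 1]{mokhtari2020}, whose steps are small because the domain is bounded. Cutkosky and Mehta \cite{cutkosky2020} obtain small steps by normalization, while the EMA bound for F-SAM assumes bounded gradients \cite[Theorem 1]{fsam}. None of these devices is available in the present setting. Recently, Zhai, Yan, and Zhang \cite{zhai2026} bounded the time-averaged stability of momentum-guided adversaries for a different optimizer, Muon.

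\textbf{Inexact gradient steps.} Khanh et al.\ \cite{khanh2024} analyze SAM as an inexact gradient method. The one-step inequality \eqref{eq.step} is standard in variance reduction; see e.g., \cite{page}. Bounding a gradient by the loss gap is the classical self-bounding property, which Lei et al.\ \cite{lei2020} use to remove bounded gradient assumptions from the analysis of SGD. The proof of Theorem \ref{thm.fast} pairs their idea with a version of the biased descent lemma of Ajalloeian and Stich \cite{ajalloeian2020}.

\section{Concluding remarks}

Variance suppression does not rely on the convergence of SAM. It only requires that the loss cannot climb quickly, and smoothness ensures this on every sample path. One short argument therefore handles VASSO, eVASSO, and any other adversary of bounded length, with explicit constants and with the effect of initialization included.

\appendices

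\section{Proofs}

\subsection{A useful lemma}\label{apdx.lemma}

\begin{lemma}\label{lem.growth}
If $\eta\le 1/L$, then every sample path of \eqref{eq.w} satisfies
\begin{align*}
\|\nabla f(\bx_t)\|^2\stackrel{(a)}{\le}2L\big(f(\bx_t)-f^*\big)\stackrel{(b)}{\le}2L\Delta+L\eta\sum_{\tau=0}^{t-1}\|\bw_\tau\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
For any $\bx$, $\bw$, and $0<\gamma\le 1/L$, inequality \eqref{eq.smooth} with $\bh:=\nabla f(\bx)$ gives
\begin{align}\label{eq.step}
f\big(\bx-\gamma(\bh+\bw)\big)-f(\bx)\le-\gamma\langle\bh,\bh+\bw\rangle+\frac{\gamma}{2}\|\bh+\bw\|^2=\frac{\gamma}{2}\big(\|\bw\|^2-\|\bh\|^2\big).
\end{align}
For (a), take $(\bx,\bw,\gamma)=(\bx_t,\mathbf{0},1/L)$ and use $f\ge f^*$. For (b), take $(\bx,\bw,\gamma)=(\bx_\tau,\bw_\tau,\eta)$ to get $f(\bx_{\tau+1})-f(\bx_\tau)\le\frac{\eta}{2}\|\bw_\tau\|^2$, and sum over $\tau<t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}\label{apdx.main}

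\begin{proof}
The gradient moves slowly, since for $0\le t<T$
\begin{align}\label{eq.drift}
\E\big[\|\nabla f(\bx_{t+1})-\nabla f(\bx_t)\|^2\big]\stackrel{(a)}{\le}2L^2\eta^2\,\E\big[\|\nabla f(\bx_t)\|^2+\|\bw_t\|^2\big]\stackrel{(b)}{\le}D .
\end{align}
Here (a) uses \eqref{eq.w} and the Lipschitz continuity of $\nabla f$, and (b) uses Lemma \ref{lem.growth} and \eqref{eq.s}.

For $t\ge 1$, update \eqref{eq.d} shows that the error $\be_t:=\bd_t-\nabla f(\bx_t)$ obeys
\begin{align*}
\be_t=\big[(1-\theta)\be_{t-1}+\theta\bu_t\big]+\theta\big[\bg_t(\bx_t)-\nabla f(\bx_t)\big],\qquad
\bu_t:=\frac{1-\theta}{\theta}\big(\nabla f(\bx_{t-1})-\nabla f(\bx_t)\big).
\end{align*}
The first bracket is determined before minibatch $t$ is drawn, and the second has zero mean under $\E_t$. Their cross term therefore vanishes in expectation, and
\begin{align}\label{eq.rec}
A_t&\le\E\big[\|(1-\theta)\be_{t-1}+\theta\bu_t\|^2\big]+\theta^2\sigma^2\nonumber\\
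&\stackrel{(c)}{\le}(1-\theta)A_{t-1}+\theta\,\E[\|\bu_t\|^2]+\theta^2\sigma^2\stackrel{(d)}{\le}(1-\theta)A_{t-1}+\theta M
\end{align}
where (c) is convexity of $\|\cdot\|^2$, and (d) is \eqref{eq.drift}. Thus $A_t-M\le(1-\theta)(A_{t-1}-M)$, which gives \eqref{eq.main}. Finally, substituting \eqref{eq.schedule} yields
\begin{align*}
D=\frac{2L^2\eta_0^2}{T}\bigg[2L\Delta+\big(1+L\eta_0\sqrt{T}\big)\Big(\sigma+\frac{L\rho_0}{\sqrt{T}}\Big)^2\bigg]=\frac{2L^3\eta_0^3\sigma^2}{\sqrt{T}}+\cO\Big(\frac{1}{T}\Big),
\end{align*}
so $M$ has the form of the right-hand side of \eqref{eq.target}.
\end{proof}

\subsection{Proofs of Corollaries \ref{coro.stab} and \ref{coro.evasso}}

\begin{proof}
By \eqref{eq.quality}, the triangle inequality, and Jensen's inequality,
\begin{align*}
\E\big[|\mathcal{L}_t(\bv)-\mathcal{L}_t(\nabla f(\bx_t))|\big]=\rho\,\E\Big[\big|\|\bv\|-\|\nabla f(\bx_t)\|\big|\Big]\le\rho\sqrt{\E\big[\|\bv-\nabla f(\bx_t)\|^2\big]} .
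\end{align*}
Take $\bv=\bg_t(\bx_t)$ for SAM and $\bv=\bd_t$ for VASSO. Applying $\sqrt{a+b}\le\sqrt{a}+\sqrt{b}$ to \eqref{eq.target} finishes Corollary \ref{coro.stab}.

Both theorems and the last display apply to eVASSO, because $\|\beps_t\|\le\rho$. Moreover, $(\bx_t,\bd_t)$ is independent of $R_t$, so conditioning on $R_t=1$ leaves the displayed expectations unchanged. This gives Corollary \ref{coro.evasso}.
\end{proof}

\subsection{Proof of Theorem \ref{thm.fast}}

\begin{proof}
All expectations below are finite by Lemma \ref{lem.growth} and \eqref{eq.s}. Put $\bh_t:=\nabla f(\bx_t)$ and $\alpha:=L\eta\le 1$. From \eqref{eq.smooth} and \eqref{eq.w},
\begin{align*}
\frac{2}{\eta}\big(f(\bx_{t+1})-f(\bx_t)\big)&\le-2\langle\bh_t,\bh_t+\bw_t\rangle+\alpha\|\bh_t+\bw_t\|^2\\
&=-(2-\alpha)\|\bh_t\|^2-2(1-\alpha)\langle\bh_t,\bw_t\rangle+\alpha\|\bw_t\|^2 .
\end{align*}
The vector $\E_t[\bw_t]=\E_t[\bg_t(\bx_t+\beps_t)-\bg_t(\bx_t)]$ has norm at most $L\rho$, so $-2\langle\bh_t,\E_t[\bw_t]\rangle\le\|\bh_t\|^2+L^2\rho^2$. Together with \eqref{eq.s}, this gives
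\begin{align*}
\frac{2}{\eta}\,\E\big[f(\bx_{t+1})-f(\bx_t)\big]\le\kappa-\E[\|\bh_t\|^2].
\end{align*}
Summing over all $T$ iterations and using $f\ge f^*$ proves \eqref{eq.conv}. Summing over the first $t$ iterations shows that $\E[f(\bx_t)]-f^*\le\Delta+\eta T\kappa/2$. By part (a) of Lemma \ref{lem.growth}, $\E[\|\bh_t\|^2]\le 2L\Delta+L\eta T\kappa$. Hence \eqref{eq.drift}, and with it \eqref{eq.rec}, holds with $D'$ in place of $D$. Under \eqref{eq.schedule}, $\kappa=\cO(1/\sqrt{T})$ and $\eta T\kappa=\cO(1)$, so $D'=\cO(1/T)$.
\end{proof}

\end{document}
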